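# Lower Bounds on the Communication Between Submodels in Divide-and-Conquer Estimation

Claude

*Autonomous unpublished manuscript*

The hyper-EM method fits a large recursive model through a tree of submodels, each of which sees only a marginal table of the data. We ask what could be gained if the submodels kept their own parts of all $n$ records and exchanged arbitrary messages in any number of rounds. For a fixed smooth model with positive cell probabilities, we prove that $B$ bits per edge recover at most a fraction $O(B/n)$ of the Fisher information missing from the tables. This order is attained for $B$ between a multiple of $\log n$ and $n$. Thus no method with sublinear communication improves asymptotically on the best use of the tables. For two submodels we characterize exactly the information attainable at a given parameter value at every positive rate. For a $2\times2$ table, each bit adds at most $(\ln 2)/8$ to the information on the log odds ratio, and this constant is sharp at symmetric tables.

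KEY WORDS: Estimate transfusion; Fisher information; Hyper-EM; Interactive communication; Marginal table; Tree of submodels.

## 1 INTRODUCTION

Graphical models with many categorical variables are usually fitted by local computation. When some variables are latent, the EM algorithm of Lauritzen (1995) propagates each observed response pattern through a junction tree. The hyper-EM method (Kim 2000; Kim and Kim 2003) is more economical. It splits a recursive model into a tree of submodels, reduces the data to one frequency table per submodel, and lets neighbors "transfuse" their current estimates. The tables are in general not sufficient, so one would like to know whether a better kind of transfusion could restore the efficiency of maximum likelihood (ML).

Estimation from separately stored variables has been studied in information theory, mainly for two sites. Zhang and Berger (1988) and Han and Amari (1995) constructed estimators from compressed data, and Amari (1989) examined the Fisher information at zero rate. Ahlswede and Burnashev (1990) described the best risk under one-sided compression by a limit over blocks of growing length. Han and Amari (1998) survey this work, in which the sites do not interact.

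Less is known when the sites may reply to each other. Chakrabarti and Regev (2012) showed that finding the Hamming distance between two binary strings of length $n$ to within $\sqrt n$ takes a linear number of bits. The work closest to ours is that of Hadar, Liu, Polyanskiy, and Shayevitz (2019) on the correlation $\rho$ of a symmetric binary or normal pair. With $B$ bits, they placed the asymptotic local minimax squared error between
$$\frac{(1-|\rho|)^2}{2B\ln2}\qquad\text{and}\qquad\frac{(1-\rho^2)^2}{2B\ln2}. \tag{1.1}$$
These bounds agree only at independence. Liu (2021) showed that interaction helps in a related nonparametric problem.

We give a lower bound that applies to every positive table and every tree of submodels, including submodels that share observed variables. It rests on a martingale decomposition of the score, which reduces a problem about $n$ cases to a problem about one. For two submodels nothing is lost in this reduction. To our knowledge, such an exact one-case characterization was not available for general tables, even with one-way communication. It also closes the gap in (1.1) for binary pairs: the upper bound is the correct value.

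Section 2 defines the procedures under study. In section 3 we obtain the exact trade-off for two submodels, and in section 4 the bound for trees. Section 5 gives the sharp constant for $2\times2$ tables with two examples. Section 6 discusses the scope of the results.

## 2 PRELIMINARIES AND DIALOGUES

Let $O$ be the set of observed variables, each with finitely many states. Let $P=P_\theta$ be their joint distribution, the latent variables being summed out. We assume throughout that $\theta$ ranges over an open subset of a Euclidean space and that every cell probability is positive and continuously differentiable in $\theta$. The data are $n$ independent cases.

Submodels $1,\dots,k$, $k\ge2$, are the nodes of a tree, and $\delta_i$ is the set of observed variables of submodel $i$. We assume that the $\delta_i$ cover $O$ and that the submodels containing any given variable form a connected subtree. No other property of the recursive model is used. Submodel $i$ knows the values of $\delta_i$ in each of the $n$ cases, and submodel 1 reports the result.

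Let $S=\nabla_\theta\ln P_\theta$ be the score of one case. Let $\mathcal A$ be the space of functions of the form $\sum_i g_i(x_{\delta_i})$, and let $S_0$ be the componentwise projection of $S$ onto $\mathcal A$ in $L^2(P)$. We put
$$J=E[SS'],\qquad J_0=E[S_0S_0'].$$
Thus $J$ is the information in a complete case, and we call $J_0$ the *table information*.

For a function $f$ of one case, $f^{(n)}$ denotes its sum over the $n$ cases. We write $\|\cdot\|$ for the $L^2$ norm and $\preceq$ for the positive semidefinite order. The Fisher information $F(T)$ of a statistic $T$ is the covariance matrix of $E[S^{(n)}\mid T]$. For a vector $h$ and $s=h'S$,
$$h'F(T)h=\max_\tau\big\{2E[s^{(n)}\tau]-\|\tau\|^2\big\}=nh'Jh-\min_\tau\|s^{(n)}-\tau\|^2, \tag{2.1}$$
where $\tau$ ranges over the square-integrable functions of $T$.

An edge $e$ divides the tree into two sides. Let $Y$ be the vector of observed variables on the side of submodel 1, let $X$ be that of the other side, and let $Z$ be their common part, which may be empty. The data of the two sides are $X^n=(X_1,\dots,X_n)$ and $Y^n$.

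**Definition 2.1.** A *dialogue of length $B$* is an exchange of at most $B$ bits between the two sides. The earlier bits determine which side speaks next and when the exchange stops. Each bit is a function of the speaker's data and the earlier bits. The dialogue may depend on shared random numbers, which are independent of the data and have a law free of $\theta$. The *transcript* $\Pi$ consists of these numbers and the bits.

**Definition 2.2.** A statistic $T$ is *computable with $B$ bits per edge* if, for every edge, $T$ is a function of $(\Pi,Y^n)$ for some dialogue of length $B$ across that edge.

This covers algorithms with unlimited local computation and any number of rounds. Private random numbers are covered by treating them as shared. All the marginal tables can be forwarded to submodel 1 with
$$L_n=(\text{total number of cells in the tables})\times\lceil\log_2(n+1)\rceil$$
bits per edge. So the hyper-EM estimate is computable with $L_n=O(\log n)$ bits per edge, however many iterations it takes.

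We also need the analogue of a dialogue for a single case $(X,Y)$. Mutual information $I$ and entropy $H$ are taken with natural logarithms.

**Definition 2.3.** A finite-valued random vector $U=(U_1,\dots,U_r)$, with $r$ arbitrary, is *admissible* if
$$U_j\perp Y\mid (X,U_{<j})\ \text{ for odd } j,\qquad U_j\perp X\mid (Y,U_{<j})\ \text{ for even } j.$$
It is *one-way* if $r=1$. Its *cost* in bits is
$$c(U)=\{I(X;U\mid Y)+I(Y;U\mid X)\}/\ln2 .$$

For a function $f(X,Y)$, define the residual
$$r_f(U)=\min_{a,b}\|f-a(X,U)-b(Y,U)\|^2 .$$
Let $J_U$ be the covariance matrix of the projection of $S$ onto the functions $a(X,U)+b(Y,U)$. It is the table information when $U$ is appended to both tables, and
$$h'J_Uh=h'Jh-r_{h'S}(U). \tag{2.2}$$

## 3 THE EXACT TRADE-OFF FOR TWO SUBMODELS

All our lower bounds come from the next theorem, which holds for any edge of any tree. The auxiliary variable in its proof and the bound on its cost are standard in interactive coding (Kaspi 1985; Braverman and Rao 2014). The new point is inequality (3.1).

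**Theorem 3.1.** *Let $\Pi$ be the transcript of a dialogue of length $B$. There is an admissible $U$ with $c(U)\le B/n$ such that*
$$\|f^{(n)}-\tau\|^2\ge n\,r_f(U) \tag{3.1}$$
*for every function $f(X,Y)$ and every function $\tau$ of $(\Pi,Y^n)$. If only the $X$ side speaks, $U$ can be taken one-way.*

Proof: There are finitely many deterministic dialogues of length $B$. The shared random numbers affect $E[f^{(n)}\mid\Pi,Y^n]$ only through the dialogue that they select, so we may assume that they take finitely many values. Put
$$W_t=(X_{<t},\,Y_{>t},\,\Pi),\qquad t=1,\dots,n.$$

*Admissibility.* Fix the random numbers. By induction on the number of bits, the data sets that produce a given initial part of the dialogue are those in a product set $\mathcal C\times\mathcal D$. Given that part, $X_{\le t}$ and $Y_{\ge t}$, the distribution of $(X_{>t},Y_{<t})$ is therefore proportional to
$$\Big[1_{\mathcal C}(x^n)\prod_{u>t}P(x_u\mid y_u)\Big]\Big[1_{\mathcal D}(y^n)\prod_{u<t}P(y_u\mid x_u)\Big].$$
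The first factor does not involve $y_{\le t}$, and the second does not involve $x_{\ge t}$. Hence the conditional law of the next bit is free of $Y_t$ when the $X$ side speaks, and free of $X_t$ when the $Y$ side speaks.

List the components of $W_t$ beginning with $X_{<t}$, $Y_{>t}$ and the random numbers, which are jointly independent of $(X_t,Y_t)$. Continue with the bits, inserting constants so that the speakers alternate. This shows that $W_t$ is admissible for $(X_t,Y_t)$. If only the $X$ side speaks, then $W_t\perp Y_t\mid X_t$.

*Cost.* By the chain rule and the independence of the cases,
$$I(X^n;\Pi\mid Y^n)=\sum_t I(X_t;\Pi,X_{<t},Y_{\ne t}\mid Y_t)\ge\sum_t I(X_t;W_t\mid Y_t).$$
Taking the cases in reverse order gives $I(Y^n;\Pi\mid X^n)\ge\sum_t I(Y_t;W_t\mid X_t)$. Given the earlier bits, a bit sent by the $X$ side adds at most $\ln 2$ to $I(X^n;\Pi\mid Y^n)$ and nothing to $I(Y^n;\Pi\mid X^n)$, and symmetrically for the $Y$ side. Thus $\sum_t c(W_t)\le B$.

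*Residual.* Consider the martingale
$$M_t=E[f^{(n)}\mid\Pi,Y^n,X_{\le t}],\qquad t=0,\dots,n.$$
Let $\mathcal C\times\mathcal D$ now be the product set of the whole transcript. Given $(\Pi,Y^n,X_{\le t})$, the law of $X_{>t}$ is proportional to $1_{\mathcal C}(x^n)\prod_{u>t}P(x_u\mid y_u)$, which does not involve $y_{\le t}$. Consequently, for some functions $m_t$,
$$M_t=\sum_{u\le t}f(X_u,Y_u)+m_t(\Pi,X_{\le t},Y_{>t}).$$
It follows that
$$M_t-M_{t-1}=f(X_t,Y_t)+m_t(\Pi,X_{\le t},Y_{>t})-m_{t-1}(\Pi,X_{<t},Y_{\ge t}).$$
The second term on the right is a function of $(X_t,W_t)$, and the third is a function of $(Y_t,W_t)$. So $\|M_t-M_{t-1}\|^2\ge r_f(W_t)$. Since $M_n=f^{(n)}$ and $M_0$ is its best predictor from $(\Pi,Y^n)$,
$$\|f^{(n)}-\tau\|^2\ge\|M_n-M_0\|^2=\sum_t\|M_t-M_{t-1}\|^2\ge\sum_t r_f(W_t).$$

Finally, draw $t$ uniformly and independently of everything else, and take $(X,Y)=(X_t,Y_t)$ and $U=(t,W_t)$. Then $U$ is admissible, and $c(U)$ and $r_f(U)$ are the averages of $c(W_t)$ and $r_f(W_t)$. □

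**Theorem 3.2.** *Let $k=2$ and fix $\theta$.*

*(i) If $T$ is computable with $B$ bits, then $F(T)\preceq nJ_U$ for some admissible $U$ with $c(U)\le B/n$.*

*(ii) Let $U$ be admissible and let $R>c(U)$. For all large $n$ there are statistics $T_n$, designed for this $\theta$ and computable with $nR$ bits, such that $\liminf_n h'F(T_n)h/n\ge h'J_Uh$ for every $h$.*

*Both statements also hold when only the $X$ side may speak and $U$ is required to be one-way.*

Proof: Statement (i) follows from (2.1), (2.2) and Theorem 3.1, in which $U$ does not depend on $f$. For (ii), see the Appendix. □

**Corollary 3.1.** *Let $k=2$, let $\theta$ be scalar, and let $R>0$. The supremum of $F(T)/n$ over the statistics computable with $nR$ bits converges to*
$$J(R)=\sup\{J_U:\ U\text{ admissible},\ c(U)\le R\}. \tag{3.2}$$

Proof: Choosing between two admissible vectors by an independent coin, whose outcome is included in $U$, averages both $c(U)$ and $J_U$. So $J(R)$ is concave, and hence continuous for $R>0$. Now apply Theorem 3.2. □

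Thus an optimal procedure attaches a shared label $U$ to each case and afterwards uses only the two enlarged tables. Procedures of this kind, without interaction, are those of Han and Amari (1995). Part (i) shows that no joint treatment of the cases does better.

## 4 A LOWER BOUND FOR A TREE OF SUBMODELS

For an edge $e$, let $\Lambda_e$ be the largest odds ratio
$$\frac{P(x,\tilde y)P(\tilde x,y)}{P(x,y)P(\tilde x,\tilde y)}$$
over configurations $x,\tilde x,y,\tilde y$ that all agree on $Z$. We call $f$ an *interaction across $e$* if $E[f\mid X]=E[f\mid Y]=0$.

**Theorem 4.1.** *If $f$ is an interaction across $e$ and $U$ is admissible, then*
$$\|f\|^2-r_f(U)\le 2(\ln2)\,\Lambda_e\|f\|_\infty^2\,c(U).$$

Proof: The left side equals $\|G\|^2$, where $G=a(X,U)+b(Y,U)$ is the projection of $f$. By moving a function of $(Z,U)$ from $a$ to $b$, we may assume that $E[a\mid Z,U]=0$.

By admissibility, $P(U=u\mid x,y)$ is a function of $(x,u)$ times a function of $(y,u)$. So the conditional law $Q$ of $(X,Y)$ given $(Z,U)$ satisfies
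$$Q(x,\tilde y)Q(\tilde x,y)\le\Lambda_e\,Q(x,y)Q(\tilde x,\tilde y).$$
Summing over $\tilde x$ and $\tilde y$ gives $Q(x)Q(y)\le\Lambda_eQ(x,y)$. Multiplying by $(a+b)^2$, summing over $x$ and $y$, and averaging over $(Z,U)$, we obtain
$$\|a\|^2+\|b\|^2\le\Lambda_e\|G\|^2. \tag{4.1}$$

Put $f_1=E[f\mid X,U]$ and $f_2=E[f\mid Y,U]$. Then $\|G\|^2=E[fG]=E[f_1a]+E[f_2b]$. The Cauchy–Schwarz inequality and (4.1) yield
$$\|G\|^2\le\Lambda_e(\|f_1\|^2+\|f_2\|^2).$$
Since $E[f\mid X]=0$,
$$|f_1|\le\|f\|_\infty\sum_y|P(y\mid X,U)-P(y\mid X)|.$$
Pinsker's inequality gives $\|f_1\|^2\le2\|f\|_\infty^2I(Y;U\mid X)$. In the same way $\|f_2\|^2\le2\|f\|_\infty^2I(X;U\mid Y)$, and the theorem follows. □

Next we distribute the part of the score that the tables miss over the edges. This is a linear version of a known property of decomposable models (Dobra 2003).

**Theorem 4.2.** *Let $p_*$ be the smallest cell probability. Every $f$ orthogonal to $\mathcal A$ can be written as $f=\sum_ef_e$, where $f_e$ is an interaction across $e$ and $\|f_e\|_\infty\le K\|f\|/p_*$. The constant $K$ depends only on the tree, the sets $\delta_i$ and the numbers of states.*

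Proof: Let $\mathcal A_e$ be the space of functions $a(X)+b(Y)$ for the edge $e$. We first show that $\bigcap_e\mathcal A_e=\mathcal A$. Label one state of each variable 0. The products $\prod_{v\in A}1\{x_v=j_v\}$, with $A\subseteq O$ and all $j_v\ne0$, form a basis for the functions of one case. Each of $\mathcal A$ and $\mathcal A_e$ is spanned by part of this basis. It is thus enough to show that a set $A$ which is contained in one side of every edge is contained in some $\delta_i$.

Direct each edge toward a side containing $A$. Some node $i$ has no outgoing edge. Suppose that $v\in A\setminus\delta_i$. Then $v$ occurs beyond some edge at $i$. It also occurs on the near side of that edge, because the edge points to $i$. The submodels containing $v$ are connected, so $v\in\delta_i$, a contradiction.

Let $\mathcal N$ and $\mathcal N_e$ be the spaces of signed tables that annihilate $\mathcal A$ and $\mathcal A_e$. We have shown that $\mathcal N=\sum_e\mathcal N_e$. Fix linear maps $\nu\mapsto\nu_e\in\mathcal N_e$ with $\nu=\sum_e\nu_e$ on $\mathcal N$, and choose $K$ with $\max_x|\nu_e(x)|\le K\sum_x|\nu(x)|$. These choices do not involve $P$. The table $\nu(x)=P(x)f(x)$ lies in $\mathcal N$ and satisfies $\sum_x|\nu(x)|\le\|f\|$. So $f_e=\nu_e/P$ has the stated properties. □

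**Theorem 4.3.** *Let $C=2(\ln2)(k-1)^2K^2p_*^{-4}$.*

*(i) For all $n$ and $B$, every statistic $T$ computable with $B$ bits per edge satisfies*
$$F(T)\preceq nJ_0+CB\,(J-J_0). \tag{4.2}$$

*(ii) Let $\ell$ be the number of bits needed to write down one case, variable by variable. For each integer $0\le m\le n$, an algorithm using $L_n+m\ell$ bits per edge attains $F(T)\succeq nJ_0+m(J-J_0)$.*

Proof: (i) Fix $h$, and put $s=h'S$, $s_0=h'S_0$ and $f=s-s_0$, so that $\|f\|^2=h'(J-J_0)h$. Write $f=\sum_ef_e$ as in Theorem 4.2, and let
$$\beta_e=2(\ln2)\Lambda_e\|f_e\|_\infty^2B.$$
Let $\tau=E[s^{(n)}\mid T]$. Decompose it as $\tau=g^{(n)}+\zeta$, where $g\in\mathcal A$ and $\zeta$ is orthogonal to $\{a^{(n)}:a\in\mathcal A\}$.

For an edge $e$ and a real number $z$, apply Theorem 3.1 to $zf_e+g$. As $g\in\mathcal A_e$, the residual of this function is $z^2r_{f_e}(U)$. With Theorem 4.1 we obtain
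$$\|zf_e^{(n)}-\zeta\|^2\ge nz^2r_{f_e}(U)\ge z^2\big(n\|f_e\|^2-\beta_e\big).$$
Since $\|f_e^{(n)}\|^2=n\|f_e\|^2$, this says that
$$z^2\beta_e-2zE[f_e^{(n)}\zeta]+\|\zeta\|^2\ge0\quad\text{for all }z.$$
Hence $|E[f_e^{(n)}\zeta]|\le\sqrt{\beta_e}\,\|\zeta\|$.

Now $s_0^{(n)}$ is orthogonal to $\zeta$, and $f^{(n)}$ is orthogonal to $g^{(n)}$. So (2.1) gives
$$\begin{aligned}
h'F(T)h&=\big\{2E[s_0^{(n)}g^{(n)}]-\|g^{(n)}\|^2\big\}+\big\{2E[f^{(n)}\zeta]-\|\zeta\|^2\big\}\\
&\le n\,h'J_0h+\Big(\sum_e\sqrt{\beta_e}\Big)^2 .
\end{aligned}$$
Inserting $\Lambda_e\le p_*^{-2}$ and $\|f_e\|_\infty\le K\|f\|/p_*$ proves (4.2).

(ii) Forward all the tables and the first $m$ cases to submodel 1, and take $\tau=s_0^{(n)}+f^{(m)}$ in (2.1). □

To pass from information to risk, we use the van Trees inequality (Gill and Levit 1995) with a squared cosine prior. Suppose a scalar parameter ranges over an interval of half-length $\eta$ on which the Fisher information of the observation is at most $\bar F$. Then the largest mean squared error of any estimator on that interval is at least
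$$1/(\bar F+\pi^2/\eta^2). \tag{4.3}$$

**Corollary 4.1.** *Suppose $J_0$ is nonsingular at $\theta_0$, and let $\widehat\theta_n$ be computable with $o(n)$ bits per edge. Then for every vector $w$,*
$$\lim_{r\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le r/\sqrt n} nE_\theta\{w'(\widehat\theta_n-\theta)\}^2\ \ge\ w'J_0^{-1}w .$$

Proof: Assume $w\neq0$. Restrict $\theta$ to the line $\theta_0+uh$, where $h=J_0^{-1}w$ and $|u|\le r/(|h|\sqrt n)$. By (4.2) and continuity, the information on $u$ is at most $n\{h'J_0h+o(1)\}$ throughout this interval. Apply (4.3) to the estimator $w'(\widehat\theta_n-\theta_0)/w'h$ of $u$. The inner limit is then at least
$$\frac{(w'h)^2}{h'J_0h+\pi^2|h|^2/r^2},$$
which tends to $w'J_0^{-1}w$. □

ML estimation from the complete records has asymptotic covariance $J^{-1}$ under the usual conditions. When $J\ne J_0$, neither the hyper-EM nor any modification of it with sublinear communication reaches this efficiency.

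## 5 THE SHARP CONSTANT FOR A 2×2 TABLE

We now take two submodels, each with one binary observed variable of its own. The proof below checks convexity along the changes that a single message can cause, a technique of Ma and Ishwar (2013).

**Theorem 5.1.** *Let $X$ and $Y$ be binary, and let $\lambda(\theta)$ be the log odds ratio of their table. For all $n$ and $B$, every statistic computable with $B$ bits satisfies*
$$F(T)\preceq nJ_0+\frac{\ln2}{8}\,B\;\nabla\lambda\,\nabla\lambda'. \tag{5.1}$$
*The constant cannot be lowered at any $\theta$ where $\nabla\lambda\ne0$, $P(0,0)=P(1,1)$ and $P(0,1)=P(1,0)$.*

Proof: For a $2\times2$ probability table $Q$, put
$$\phi(Q)=\Big(\sum_{x,y}\frac1{Q(x,y)}\Big)^{-1},\qquad \Psi(Q)=H_Q(X\mid Y)+H_Q(Y\mid X),$$
with $\phi(Q)=0$ if a cell is zero. Let $s=h'S$ and
$$\gamma=h'\nabla\lambda=s(0,0)-s(0,1)-s(1,0)+s(1,1).$$
The functions $s-a(x)-b(y)$ are exactly those with contrast $\gamma$. By the Cauchy–Schwarz inequality, their least mean square under $Q$ is $\gamma^2\phi(Q)$. Writing $Q_U$ for the conditional table given $U$, we have
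$$h'(J_U-J_0)h=\gamma^2\{\phi(P)-E\phi(Q_U)\},\qquad c(U)\ln2=\Psi(P)-E\Psi(Q_U). \tag{5.2}$$
By Theorem 3.2(i), it suffices to prove that
$$E(8\phi-\Psi)(Q_U)\ge(8\phi-\Psi)(P).$$

As $U_1,U_2,\dots$ are revealed, the conditional table is a martingale. An odd step leaves the law of $Y$ given $X$ unchanged, and an even step does the same for $X$ given $Y$. By symmetry and Jensen's inequality, we need only show that $8\phi-\Psi$ is convex in $p=Q(X=1)$ when $\alpha_x=Q(Y=1\mid X=x)$ is fixed for $x=0,1$.

Write $\bar p=1-p$, $q=Q(Y=1)$, $\bar q=1-q$, and
$$v_x=\alpha_x(1-\alpha_x),\qquad D=pv_1+\bar pv_0 .$$
If $v_0v_1=0$, then $\phi=0$, and the claim follows from the concavity of conditional entropy. Otherwise $\phi=p\bar p\,v_0v_1/D$. Also $\Psi=H(X)-H(Y)+2H(Y\mid X)$, where the last term is linear in $p$, and $q\bar q=D+p\bar p(\alpha_1-\alpha_0)^2$. Differentiation gives
$$\frac{d^2\phi}{dp^2}=-\frac{2v_0^2v_1^2}{D^3},\qquad
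\frac{d^2\Psi}{dp^2}=-\frac1{p\bar p}+\frac{(\alpha_1-\alpha_0)^2}{q\bar q}=-\frac{D}{p\bar p\,q\bar q}. \tag{5.3}$$
Convexity is therefore equivalent to $D^4\ge16v_0^2v_1^2\,p\bar p\,q\bar q$. Let $\Delta=(p\bar p)^2v_0v_1$ be the product of the four cells. Substituting $D=p\bar p\,v_0v_1/\phi$ turns this inequality into
$$\phi^{-4}\ge16\cdot\frac{p\bar p}{\Delta}\cdot\frac{q\bar q}{\Delta}. \tag{5.4}$$
In the table of reciprocals $1/Q(x,y)$, the grand total is $\phi^{-1}$. The product of the two row totals is $p\bar p/\Delta$, and the product of the two column totals is $q\bar q/\Delta$. Each product is at most $\phi^{-2}/4$ by the inequality of arithmetic and geometric means. This proves (5.4), and hence (5.1).

At a symmetric table, $p=q=1/2$ and $v_0=v_1=D$. The derivatives in (5.3) are then $-2D$ and $-16D$. Let $U$ be a noisy copy of $X$ for which $P(X=1\mid U)=1/2\pm\epsilon$. By (5.2) and Taylor's formula,
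$$h'(J_U-J_0)h\,/\,c(U)\to\gamma^2(\ln2)/8\quad\text{as }\epsilon\to0.$$
Theorem 3.2(ii) now shows that no smaller constant is valid. □

**Example 5.1.** Consider the recursive model $X\leftarrow A\to Y$ with values $\pm1$, where $A$ is latent and uniform and each child is a symmetrically perturbed copy of $A$. Split it into the submodels $\{A,X\}$ and $\{A,Y\}$. The observed table is $P(x,y)=(1+\rho xy)/4$, with $|\rho|<1$. For the parameter $\rho$,
$$J_0=0,\qquad J=\frac1{1-\rho^2},\qquad \frac{d\lambda}{d\rho}=\frac4{1-\rho^2}.$$
Theorem 5.1 gives, whatever the sample size,
$$F(T)\le\frac{2B\ln2}{(1-\rho^2)^2}.$$
Take intervals about $\rho$ of half-length $\eta\to0$ with $B\eta^2\to\infty$. By (4.3), the minimax squared error on them is at least
$$\{1-o(1)\}\,\frac{(1-\rho^2)^2}{2B\ln2}.$$
This matches the upper bound in (1.1) for every $\rho$. We also see that $F(T)/(nJ)\to1$ requires at least $\{1-o(1)\}\,n(1-\rho^2)/(2\ln2)$ bits. □

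**Example 5.2.** At $\rho=0$ we can compute the whole curve (3.2). Let
$$\iota(m)=\tfrac12\{(1+m)\ln(1+m)+(1-m)\ln(1-m)\}.$$
Given an admissible $U$, the variables $X$ and $Y$ are independent, with means $m_1$ and $m_2$, say. Define $m\ge0$ by $1-m^2=(1-m_1^2)(1-m_2^2)$. By (5.2),
$$J_U=E[m^2],\qquad c(U)\ln2=E[\iota(m_1)+\iota(m_2)].$$

The derivative of $\iota$ with respect to $m^2$ is $\frac12\sum_{j\ge0}m^{2j}/(2j+1)$. It increases with $m^2$, while its product with $1-m^2$ decreases. So $\iota$ is convex in $m^2$ and concave in $-\ln(1-m^2)$. Concavity and $\iota(0)=0$ give $\iota(m_1)+\iota(m_2)\ge\iota(m)$, and convexity then gives $c(U)\ln2\ge\iota(\sqrt{J_U})$. Equality holds when $U$ is a symmetric noisy copy of $X$. Therefore
$$J(R)=\{\iota^{-1}(R\ln2)\}^2,\qquad 0<R\le1 .$$
Here interaction brings no gain, and full efficiency takes one bit per case. □

## 6 CONCLUDING REMARKS

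For a fixed positive model and a fixed tree of submodels, the marginal tables used by the hyper-EM carry, to first order, all the information available to any method with $o(n)$ communication. Recovering a fixed fraction of the rest takes a number of bits proportional to $n$. Up to a constant factor, this is the cost of forwarding the raw cases. A first-order improvement on the best use of the tables must therefore come from changing the submodels or from linear communication.

The results have several limits.

- The constant in Theorem 4.3 is crude and may grow quickly with the size of the model.
- Theorem 3.2(ii) concerns the Fisher information at a given parameter value. We have not constructed one estimator that attains (3.2) at all values.
- The exact trade-off is obtained for two submodels only. We do not obtain it for larger trees, or for two sites that report separately to a third party.
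- Theorem 4.2 uses the tree. It fails for a ring of three submodels that observe the three pairs of three variables, and we do not know whether (4.2) holds there.

## APPENDIX: PROOF OF THEOREM 3.2(ii)

We generate $U$ for all cases, one component at a time, by a fixed-length version of the sampling scheme of Braverman and Rao (2014). We analyze an ideal run, in which the receiver is corrected after each round. The actual run agrees with it until the first error. After an error, any undefined conditional distribution is chosen arbitrarily.

Consider an odd round $j$; even rounds are symmetric. Let $N$ be the number of sequences $u=(u_1,\dots,u_n)$ of values of $U_j$. The sender and the receiver know, respectively, the distributions
$$p(u)=\prod_tP(U_j=u_t\mid X_t,U_{<j,t}),\qquad q(u)=\prod_tP(U_j=u_t\mid Y_t,U_{<j,t}),$$
where $U_{<j,t}$ denotes the earlier components for case $t$. Fix $\epsilon>0$ and put
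$$c_j=I(X;U_j\mid Y,U_{<j})/\ln2,\qquad \Gamma=2^{n(c_j+\epsilon)},\qquad b_j=\lceil n(c_j+2\epsilon)\rceil .$$

The shared random numbers for this round are independent triples $(u^i,z_i,l_i)$, $i=1,2,\dots$. Their components are independent and uniform on the $N$ sequences, on $[0,1]$, and on $\{0,1\}^{b_j}$. The sender finds the first index $i^*$ with $z_{i^*}\le p(u^{i^*})$, adopts $u^{i^*}$, and sends $l_{i^*}$. The receiver adopts $u^i$ for the first $i$ with $z_i\le\Gamma q(u^i)$ and $l_i=l_{i^*}$.

The sequence $u^{i^*}$ has law $p$. By admissibility, the cases in the ideal run are therefore independent copies of $(X,Y,U_{\le j})$. The receiver can err in two ways.

First, it may happen that $p(u^{i^*})>\Gamma q(u^{i^*})$. The logarithm $\log_2\{p(u^{i^*})/q(u^{i^*})\}$ is a sum of $n$ independent, identically distributed terms with mean $c_j$. So this event has probability tending to zero.

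Second, an index $i<i^*$ may pass both tests. The events $\{i\le i^*\}$ and $\{z_i\le\Gamma q(u^i)\}$ are independent, and the latter has probability at most $\Gamma/N$. As $E[i^*]=N$, the expected number of earlier indices passing the first test is at most $\Gamma$. Each has the right label with probability $2^{-b_j}$. So this error has probability at most $2^{-n\epsilon}$.

The actual and ideal runs thus agree with probability tending to one. By the chain rule and admissibility, $\sum_jc_j=c(U)$. After the last round, the $X$ side sends its frequency table of $(X,U)$, which takes $O(\log n)$ bits. For small $\epsilon$ and large $n$, the total length is at most $nR$. If $U$ is one-way, the $Y$ side never speaks.

Let $a(X,U)+b(Y,U)$ be the projection of $S$ that defines $J_U$. The $Y$ side can now compute
$$T_n=\sum_t\{a(X_t,U^{t})+b(Y_t,U^{t})\},$$
where $U^{t}$ is the label of case $t$. By the central limit theorem, $(h'S^{(n)},h'T_n)/\sqrt n$ converges in law to a centered normal pair $(\xi_1,\xi_2)$ with $E[\xi_1\xi_2]=E[\xi_2^2]=h'J_Uh$.

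In (2.1), take $\tau$ to be $h'T_n$ truncated at $\pm M\sqrt n$. The variables $h'S^{(n)}/\sqrt n$ are bounded in $L^2$, so the expectations converge, and
$$\liminf_n h'F(T_n)h/n\ge2E[\xi_1\xi_{2,M}]-E[\xi_{2,M}^2],$$
where $\xi_{2,M}$ is $\xi_2$ truncated at $\pm M$. The right side tends to $h'J_Uh$ as $M\to\infty$. □
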